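# Pointwise Repairs in DatalogMTL: Obstructions and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A pointwise repair of a temporal dataset keeps a maximal consistent set of its timepoints, and a pointwise conflict is a minimal inconsistent one. In DatalogMTL, either may exist without the other. Our first contribution determines when they exist for every choice of sub-dataset and trusted facts. For any program and any bounded dataset over ℚ, repairs always exist iff conflicts always exist, iff finite ones always exist, iff none of four obstructions occurs. Over ℤ, for any dataset and with arbitrary subsets in place of sub-datasets, repairs always exist iff conflicts always exist, iff neither of two obstructions occurs. Our second contribution is algorithmic and covers all programs and bounded datasets over ℚ. We give a terminating procedure that returns a finite repair or an obstruction. We also introduce limit repairs and limit conflicts, which extend the finite pointwise ones and satisfy the classical duality. For every inconsistent bounded dataset, a finite description of one of each can be computed.

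## 1 Introduction

DatalogMTL extends Datalog with metric temporal operators and is evaluated over facts that hold on time intervals [Brandt et al., 2018]. When the facts contradict the rules, the usual remedy is to pass to a *repair*, a maximal consistent part of the data [Arenas et al., 1999]. The contradiction itself is explained by a *conflict*, a minimal inconsistent part.

Bienvenu, Bourgaux and Khodadaditaghanaki [2025] brought these notions to DatalogMTL. Their most informative variant, the pointwise one, treats each timepoint separately, and they show that it has none of the five classical properties they examine. Pointwise repairs and conflicts may fail to exist, independently of each other. They may all be infinite. The duality between the two notions also breaks down. Their positive results on pointwise repairs are therefore confined to bounded data over ℤ. This leaves two basic questions. What causes the failures? And can data be repaired pointwise over ℚ, the standard timeline of DatalogMTL?

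Related failures are known elsewhere. The existence of minimal changes is the *limit assumption* of Lewis [1973], and Finkbeiner et al. [2024] redefine temporal causality to avoid relying on it. Ferrère et al. [2015] add infinitesimally displaced timepoints to obtain minimal explanations for MTL formulas. Banakh and van der Zypen [2018] characterize, by a forbidden substructure, the hypergraphs all of whose countable subhypergraphs have minimal covers. To our knowledge, neither a characterization of this kind nor a dense-time pointwise repair algorithm was known for DatalogMTL.

We address both questions without restricting the program. Section 3 introduces trusted facts and obstructions. Section 4 shows that, when existence is required for all parts of the data and all trusted facts, repairs exist exactly when conflicts do. There are four obstructions for bounded datasets over ℚ, and two over ℤ. In the first case, existence also guarantees *finite* repairs and conflicts. Section 5 concerns bounded datasets over ℚ. We prove that one can decide whether adding or deleting finitely many timepoints changes consistency, which yields a repair algorithm. We then bypass the obstructions by completing the space of datasets. The resulting limit repairs always exist and are dual to limit conflicts, and one of them can always be computed in closed form.

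The appendix contains the complete proofs.

## 2 Preliminaries: DatalogMTL and Pointwise Repairs

**Syntax.** The timeline $\mathbb T$ is $\mathbb Q$ or $\mathbb Z$. Intervals have endpoints in $\mathbb T\cup\{\pm\infty\}$. A *range* $\varrho$ is a nonempty interval with non-negative endpoints, and an omitted range is $(0,\infty)$. Literals are given by
$$A::=P(\vec\tau)\mid\top\mid\boxplus_\varrho A\mid\boxminus_\varrho A\mid\Diamond^+_\varrho A\mid\Diamond^-_\varrho A\mid A\,\mathcal U_\varrho\,A\mid A\,\mathcal S_\varrho\,A .$$
A *program* $\Pi$ is a finite set of safe rules $H\leftarrow A_1\wedge\dots\wedge A_k$, where $H$ is $\bot$ or a literal whose only operators are boxes. We rescale time so that all finite endpoints in $\Pi$ are integers. A *fact* $\alpha@\iota$ consists of a ground atom and an interval. A *dataset* is a finite set of facts, and it is *bounded* if all its intervals are.

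**Semantics.** The literal $\boxplus_\varrho A$ (resp. $\Diamond^+_\varrho A$) holds at $t$ if $A$ holds at every (resp. some) $s$ with $s-t\in\varrho$. The literal $A\,\mathcal U_\varrho\,C$ holds at $t$ if, for some $s$ with $s-t\in\varrho$, $C$ holds at $s$ and $A$ holds throughout $(t,s)$. The other three operators are their mirror images. A set of facts is *consistent* if some interpretation satisfies it and satisfies all ground instances of the rules at all times. We assume that $\emptyset$ is consistent. Consistency of datasets is decidable, and $\Pi$ may be grounded over the finitely many relevant constants [Brandt et al., 2018; Wałęga et al., 2019].

**Repairs and conflicts.** A *point* is a fact $\alpha@\{t\}$. We identify a set of facts with the set of points it covers, so $\subseteq$, $\cup$, $\cap$ and $\setminus$ are pointwise. For any $A\subseteq\mathbb T$, we write $\alpha@A$ for $\{\alpha@\{t\}\mid t\in A\}$. A *$p$-repair* of $Y$ is a maximal consistent subset of $Y$, and a *$p$-conflict* is a minimal inconsistent subset. Up to representation, these are the definitions of Bienvenu et al. [2025]. As in their paper, a repair or conflict is *finite* if it can be written as a dataset.

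**Regular languages.** Over $\mathbb Z$, a set of points over finitely many atoms becomes an $\omega$-word if we read times $n$ and $-n-1$ together. We call the set *periodic* if this word has the form $uv^\omega$. We use the following results of Büchi [1962].

- The families definable in monadic second-order logic (MSO) over $(\mathbb Z,<,0)$ are, effectively, the regular $\omega$-languages.
- Emptiness is decidable, and a nonempty regular language has a periodic member.
- Each regular language has a congruence of finite index on finite words such that membership of $w_1w_2\cdots$ depends only on the classes of the $w_i$.

We also use the theorem of Hashiguchi [1982]: given a finite automaton with transition costs in $\{0,1\}$, it is decidable whether there is an $n$ such that every accepted word has an accepting run of cost at most $n$.

## 3 Trusted Facts and Obstructions

In the atemporal setting, every consistent subset of the data extends to a repair. This is what allows a user to protect reliable facts, and it underlies the standard reasoning algorithms. We therefore study existence relative to trusted facts.

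**Definition 1 (Instances).** An *instance* is a pair $(J,Y)$ of sets of points such that $J\subseteq Y$, $J$ is consistent and $Y$ is inconsistent. It is *within* $D$ if $Y\subseteq D$. It is *finite* if $J$ and $Y$ are datasets, and *periodic* if both are periodic.

- A *repair* of $(J,Y)$ is a $p$-repair of $Y$ that contains $J$.
- A *conflict* of $(J,Y)$ is a minimal $K\subseteq Y\setminus J$ such that $J\cup K$ is inconsistent.

For $J=\emptyset$ we recover the $p$-repairs and $p$-conflicts of $Y$.

**Example 1.** Let $\mathbb T=\mathbb Q$. The rule $\bot\leftarrow\boxplus_{[0,2]}\mathsf{On}$ says that a pump never runs for two full hours. A sensor reports $Y=\{\mathsf{On}@(0,3)\}$, and an operator confirms $J=\{\mathsf{On}@[1,3)\}$. For $A\subseteq(0,1)$, the set $J\cup\mathsf{On}@A$ is inconsistent iff $A$ contains $(t,1)$ for some $t<1$. No single point affects this condition, so $(J,Y)$ has neither a repair nor a conflict.

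To generalize this example, we use the invariance that underlies clock regions [Alur and Dill, 1994] and ruler intervals [Wałęga et al., 2019]. A *symmetry* is an order automorphism $g$ of $\mathbb Q$ with $g(t+1)=g(t)+1$. For every range $\varrho$ in $\Pi$, we have $s-t\in\varrho$ iff $g(s)-g(t)\in\varrho$. Symmetries therefore preserve consistency.

A *cell* for a dataset $J$ is a nonempty open interval $I$ of length at most $1$ such that $I+\mathbb Z$ contains no endpoint of $J$. Every order automorphism of $I$ extends to a symmetry that is the identity outside $I+\mathbb Z$, and this symmetry fixes $J$.

**Definition 2 (Obstructions over ℚ).** Let $J$ be a dataset, $\alpha$ a ground atom, and $I=(a,b)$ a cell for $J$. The triple $(J,\alpha,I)$ is an *obstruction* if $J\cup\alpha@A$ is consistent for all finite $A\subseteq I$ and inconsistent for all cofinite $A\subseteq I$. It *occurs in* $D$ if $J\cup\alpha@I\subseteq D$.

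An obstruction is *basic* if one of the following conditions describes exactly those finite unions of intervals $A\subseteq I$ for which $J\cup\alpha@A$ is inconsistent:

- (O1) $A$ is infinite;
- (O2) $A$ contains $(a,t)$ for some $t\in I$;
- (O3) $A$ contains $(t,b)$ for some $t\in I$;
- (O4) $A$ is cofinite in $I$.

**Example 2.** In Example 1, $(J,\mathsf{On},(0,1))$ has type (O3), and its mirror image has type (O2). The triple $(\emptyset,P,(0,1))$ has type (O1) for the rule $\bot\leftarrow P\,\mathcal U\,\top$, and type (O4) for the rule $\bot\leftarrow\boxplus_{(0,1)}(P\,\mathcal U\,\top)$.

**Definition 3 (Obstructions over ℤ).** A *basic obstruction in $D$* is a pair of disjoint sets $J,Z\subseteq D$, with $Z$ infinite, such that one of the following conditions describes exactly those $A\subseteq Z$ for which $J\cup A$ is inconsistent:

- (Z1) $A$ is infinite;
- (Z2) $A$ is cofinite in $Z$.

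For $J=\emptyset$ and $Z=P@[0,\infty)$, the rule $\bot\leftarrow\boxplus\Diamond^+P$ gives (Z1). The rule $\bot\leftarrow\boxplus P$, from Example 6 of Bienvenu et al. [2025], gives (Z2).

## 4 Existence of Repairs and Conflicts

### 4.1 Case of Bounded Datasets over ℚ

**Theorem 1.** *Let $\mathbb T=\mathbb Q$. For every program and every bounded dataset $D$, the following are equivalent.*

1. *Every finite instance within $D$ has a repair.*
2. *Every finite instance within $D$ has a conflict.*
3. *Every finite instance within $D$ has a finite repair.*
4. *Every finite instance within $D$ has a finite conflict.*
5. *No obstruction occurs in $D$.*
6. *No basic obstruction occurs in $D$.*

The repairs and conflicts in (1) and (2) are arbitrary sets of points, whereas an obstruction constrains only finite and cofinite sets. The next lemma excludes all the sets in between. It is a relative of the theorem of Dushnik and Miller [1940] that every countably infinite linear order embeds properly into itself.

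**Lemma 1.** *Let $I$ be a nonempty open interval of $\mathbb Q$. If $A\subseteq I$ is neither finite nor cofinite, then $h(A)\subsetneq A$ for some order automorphism $h$ of $I$.*

**Example 3.** Replace the rule of Example 1 by $\bot\leftarrow\boxplus_{(0,2)}\mathsf{On}$. Let $J$ be a consistent dataset, $I=(a,b)$ a cell for $J$, and $x\in I$. Suppose that $J\cup\mathsf{On}@(I\setminus\{x\})$ covers $(s,s+2)$. This interval meets $I$ and avoids $x$, so up to mirroring, $s\in I$. Then $J$ covers $[b,s+2)$. As $I$ is a cell, $J$ also covers $[b,b+2)$, which is impossible. Hence there is no obstruction, and every bounded finite instance has a finite repair and a finite conflict.

The quantification over instances and the boundedness of $D$ are both needed.

**Example 4.** Take the rules $\bot\leftarrow P\wedge Q$, $\bot\leftarrow P\,\mathcal U\,\top$ and $\bot\leftarrow Q\,\mathcal U\,\top$. The $p$-repairs of $\{P@(0,1),Q@(0,1)\}$ correspond to the partitions of $(0,1)$ into two dense sets. They exist, but none is finite.

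Next take the rule $\bot\leftarrow P\wedge\Diamond^+_{\{1\}}P$. Every instance has a repair by Zorn's lemma, but the unbounded dataset $\{P@[0,\infty)\}$ has no finite $p$-repair.

### 4.2 Case of Arbitrary Datasets over ℤ

Over ℤ there are no cells to deform. Regularity takes the place of symmetry.

**Theorem 2.** *Let $\mathbb T=\mathbb Z$. For every program and every dataset $D$, the following are equivalent, and it is decidable whether they hold.*

1. *Every instance within $D$ has a repair.*
2. *Every instance within $D$ has a conflict.*
3. *Every periodic instance within $D$ has a periodic repair.*
4. *Every periodic instance within $D$ has a periodic conflict.*
5. *There is no basic obstruction in $D$.*

The proof uses only that the consistent subsets of $D$ form an MSO-definable family closed under subsets. It thus applies to every temporal formalism with these two properties. In any such formalism, "infinitely often" and "almost always" are the only reasons why a consistent set can fail to extend to a repair.

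## 5 Computing Repairs over ℚ

Throughout this section, $\mathbb T=\mathbb Q$ and the program is part of the input.

### 5.1 Finite Repairs and Conflicts

Recognizing an obstruction involves infinitely many consistency checks, since the number of points added or deleted is not bounded in advance. Recursion can use these points as counters, and unbounded boxes can inspect infinitely many steps of the recursion. Nevertheless, the problem is decidable.

**Theorem 3.** *Given a program and bounded datasets $J$ and $F$, it is decidable whether*

- *(A) $J\cup S$ is inconsistent for some finite set $S$ of points of $F$;*
- *(B) $J\setminus S$ is consistent for some finite set $S$ of points of $F$.*

*Proof sketch.* By intersecting least models for different placements of the points, we obtain models in which four thresholds describe each atom on each unit interval. The rules become inequalities between thresholds. Problem (A) then reduces to Hashiguchi's theorem, and problem (B) to Büchi's. ∎

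**Theorem 4.** *There is a terminating algorithm that, given a program and a finite instance $(J,Y)$ with $Y$ bounded, returns a finite repair of $(J,Y)$ or an obstruction occurring in $Y$. The same holds for conflicts.*

In particular, the algorithm returns a repair whenever the conditions of Theorem 1 hold for $Y$. An obstruction certifies that some instance within $Y$ has no repair, although $(J,Y)$ itself may have one. These certificates also determine the exact difficulty of the static problem.

**Corollary 1.** *Given a program and a finite set $\Gamma$ of predicates, it is co-r.e.-complete to determine whether every bounded finite instance over $\Gamma$ has a repair.*

### 5.2 Limit Repairs and Conflicts

In Example 1, the natural correction is that the pump paused for an arbitrarily short time before time $1$. No dataset expresses this, but a family of increasingly accurate datasets does. We use ideal completion, which is familiar from verification [Finkel and Goubault-Larrecq, 2009].

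**Definition 4.** Let $D$ be a dataset.

- A *limit repair* of $D$ is a maximal nonempty family of consistent sub-datasets of $D$ that is closed under sub-datasets and finite unions.
- A *limit conflict* of $D$ is a maximal nonempty family of inconsistent sub-datasets of $D$ that is closed under super-datasets within $D$ and finite intersections.

A limit repair *entails* a fact if one of its members does, together with $\Pi$.

Entailment refers to members because the union of all members may be inconsistent. The next proposition shows that the definition extends the finite pointwise notions. It also restores the duality called $\mathsf P_5$ by Bienvenu et al. [2025].

**Proposition 1.** *Let $B\subseteq D$ be datasets.*

1. *$B$ is a $p$-repair of $D$ iff its sub-datasets form a limit repair. It is a $p$-conflict iff its super-datasets within $D$ form a limit conflict.*
2. *$B$ belongs to every limit repair iff every limit conflict has a member disjoint from $B$.*

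Limit repairs exist by Zorn's lemma. The real issue is whether one can be written down and computed.

**Definition 5.** An *extended dataset* $E$ is a finite set of expressions of the following forms, where $\iota$ is bounded and $a<b$ are rational.

| Expression | Datasets it admits, for $a<s<t<b$ |
|---|---|
| $\alpha@\iota$ | $\alpha@\iota$ |
| $\alpha@(a,b^-)$ | $\alpha@(a,t]$ |
| $\alpha@(a^+,b)$ | $\alpha@[s,b)$ |
| $\alpha@(a^+,b^-)$ | $\alpha@[s,t]$ |
| $\alpha@\mathrm{fin}(a,b)$ | $\alpha@A$ for finite $A\subseteq(a,b)$ |

We write $\langle E\rangle$ for the family of datasets contained in a finite union of admitted datasets.

The endpoints $a^+$ and $b^-$ are in the spirit of the non-standard timepoints of Ferrère et al. [2015].

**Theorem 5.** *Consider any program and any bounded dataset $D$.*

1. *Given a consistent dataset $J\subseteq D$, one can compute an extended dataset $E$ such that $\langle J\cup E\rangle$ is a limit repair of $D$. It is decidable which facts this limit repair entails.*
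2. *Given an inconsistent dataset $Y\subseteq D$, one can compute an extended dataset $E$ such that the sub-datasets of $D$ containing $Y\setminus B$ for some $B\in\langle E\rangle$ form a limit conflict of $D$.*

For Example 1, the algorithm returns $E=\{\mathsf{On}@(0,1^-)\}$.

## 6 Conclusion and Future Work

On a single dataset, the existence of pointwise repairs and that of pointwise conflicts are unrelated. Required for all sub-instances, they become the same property, with four obstructions for bounded finite instances over ℚ and two for arbitrary instances over ℤ. For bounded data over ℚ, finite repairs can be computed when no obstruction occurs, and finitely described limit repairs can be computed in all cases.

Several questions remain. We give no complexity bounds for the algorithms, and we do not decide whether one given instance over ℚ has a repair. We also do not treat query answering over *all* limit repairs. Finally, we do not know whether Theorems 1 and 2 have a common generalization to unbounded data over ℚ.

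## A Proofs for Section 4.1

### Proof of Lemma 1

In this proof, intervals are non-punctual. The claims for $A$ and for $I\setminus A$ are equivalent, by passing to $h^{-1}$.

*Case 1: both $A$ and $I\setminus A$ contain an interval.* Up to mirroring, there are $e<e'<f'<f$ in $I$ with $[e,e']\cap A=\emptyset$ and $[f',f]\subseteq A$. Let $h$ be the identity outside $(e,f)$, with $h(e')=f'$. Then $h(A)\subseteq A\setminus\{f'\}$.

From now on we may assume that $A$ contains no interval.

*Case 2: $A$ is dense in an open interval $U$.* Take $x\in A\cap U$. Both $A\cap U$ and $(A\cap U)\setminus\{x\}$ are dense and have dense complement in $U$. The usual back-and-forth argument gives an automorphism of $U$ mapping the first set to the second. Extend it by the identity.

In the remaining cases, every interval contains one that is disjoint from $A$. Write $x\sim y$ if only finitely many elements of $A$ lie between $x$ and $y$. The classes of $\sim$ are convex. We split cases as in the Dushnik–Miller argument.

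*Case 3: some class contains infinitely many elements of $A$.* Up to mirroring, there are consecutive elements $a_0<a_1<\cdots$ of $A$. Map $[a_0,a_1]$ onto $[a_0,a_2]$, map $[a_i,a_{i+1}]$ onto $[a_{i+1},a_{i+2}]$ for $i\ge1$, and fix everything else. Then $h(A)=A\setminus\{a_1\}$.

*Case 4: every class contains finitely many elements of $A$.* There are infinitely many classes. They are densely ordered, since two adjacent classes would form one class. Give each class a *colour* recording whether it is a singleton, whether it has a least and a greatest element, and which of these belong to $A$. Choose a nonempty open interval $\Lambda$ between two classes in which as few colours as possible occur. Every colour occurring in $\Lambda$ is then dense in $\Lambda$. Infinite classes are dense in $\Lambda$ too, because an interval disjoint from $A$ lies within one class.

We assign to the classes in $\Lambda$ pairwise disjoint *targets* in $\Lambda$, preserving order. The target of a singleton is one class of the same colour. The target of an infinite class is a segment $[\beta_1,\beta_2]$ of $\Lambda$, where $\beta_1<\beta_2$ both have its colour.

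After finitely many assignments, the unassigned classes and the uncovered classes form corresponding nonempty open intervals. By density of the colours, any further class can be given a target. Any uncovered class $\gamma$ can also be covered: choose an infinite class in the corresponding interval and give it a target with $\beta_1<\gamma<\beta_2$. Alternating these steps along an enumeration of $\Lambda$, we assign all classes, and their targets partition $\Lambda$.

Let $h$ send each singleton to its target. An infinite class and the union of its target are countable dense orders with the same kinds of ends. The first contains finitely many elements of $A$, and the second infinitely many. So there is an isomorphism between them that sends $A$ properly into $A$. Let $h$ act by these isomorphisms, and as the identity outside $\bigcup\Lambda$. Then $h(A)\subsetneq A$. ∎

### Proof of Theorem 1

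The implications (3)⇒(1), (4)⇒(2) and (5)⇒(6) are trivial. For an obstruction $(J,\alpha,I)$, let
$$\mathcal T=\{A\subseteq I\mid J\cup\alpha@A\text{ is consistent}\}.$$
This family is closed under subsets and invariant under automorphisms of $I$.

**(1)⇒(5) and (2)⇒(5).** Given an obstruction in $D$, consider the finite instance $(J,J\cup\alpha@I)$. As $I$ is a cell and $\alpha@I\not\subseteq J$, the sets $J$ and $\alpha@I$ are disjoint. A repair gives a maximal member $A$ of $\mathcal T$, and a conflict gives a minimal non-member $A$. In both cases $A$ is neither finite nor cofinite. Lemma 1 gives $h(A)\subsetneq A\subsetneq h^{-1}(A)$, which contradicts invariance.

**(6)⇒(5).** We refine an obstruction $(J,\alpha,(a,b))$ in $D$ to a basic one. Fix $a<s<t<b$. We take the first applicable case, using invariance each time.

- If $[s,t]\notin\mathcal T$, no non-punctual interval is in $\mathcal T$. The obstruction has type (O1).
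- Otherwise, all sets bounded away from $a$ and $b$ are in $\mathcal T$. If $(a,s]\notin\mathcal T$, then $(J,\alpha,(a,s))$ has type (O2).
- Otherwise, all sets bounded away from $b$ are in $\mathcal T$. If $(a,s]\cup[t,b)\notin\mathcal T$, then $(J\cup\alpha@(a,s],\alpha,(t,b))$ has type (O3).
- Otherwise, every set that misses a non-punctual subinterval is in $\mathcal T$. The obstruction has type (O4).

**(5)⇒(3) and (5)⇒(4).** Let $(J,Y)$ be a finite instance within $D$, and let $G=Y\setminus J$. In *repair mode*, call $B\subseteq G$ *good* if $J\cup B$ is consistent. In *conflict mode*, call it good if $Y\setminus B$ is inconsistent. In both modes, $\emptyset$ is good and subsets of good sets are good. A maximal good $B$ yields the repair $J\cup B$ or the conflict $G\setminus B$, respectively.

Start with $B=\emptyset$. Go through the finitely many pairs $(\alpha,m)$ such that $m\in\mathbb Z$ and $G$ meets $\alpha@[m,m+1)$. For each pair, cut $[m,m+1)$ at $m$ and at all timepoints congruent modulo $1$ to an endpoint of $J$, $Y$ or the current $B$. This gives finitely many *pieces* $I$, punctual or open. Each $\alpha@I$ is contained in $G$ or disjoint from it. Treat the pieces of the first kind in turn.

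For a punctual piece, add its point to $B$ if the result is good.

An open piece $I$ is a cell for $J$, $Y$ and the current $B$, because the endpoints created in other pieces of the same pair lie outside $I+\mathbb Z$. So $\mathcal G=\{A\subseteq I\mid B\cup\alpha@A\text{ is good}\}$ is invariant under automorphisms of $I$. There are three cases.

- (i) Some finite set is not in $\mathcal G$. Automorphisms act transitively on finite sets of equal size, so $\mathcal G$ consists of the sets of size at most $k$, for some $k$. Add $k$ points of $\alpha@I$ to $B$.
- (ii) Some cofinite set is in $\mathcal G$. Choose such an $A$ with $|I\setminus A|$ least, and add $\alpha@A$ to $B$.
- (iii) Otherwise, an obstruction occurs in $Y$. It is $(J\cup B,\alpha,I)$ in repair mode, and $(Y\setminus(B\cup\alpha@I),\alpha,I)$ in conflict mode.

Condition (5) excludes case (iii). Once a piece has been treated, none of its remaining points can be added, and this stays true as $B$ grows. The final dataset $B$ is therefore a maximal good set. ∎

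## B Proofs for Section 4.2

After grounding, the semantics of each rule is first-order over $(\mathbb Z,<)$. Hence the family $\mathcal C$ of consistent subsets of $D$ is MSO-definable. Its dual $\mathcal C^*=\{A\subseteq D\mid D\setminus A\notin\mathcal C\}$ is also MSO-definable and closed under subsets. Passing to the dual exchanges repairs with conflicts, and (Z1) with (Z2).

**Lemma 2.** *Suppose that there is no basic obstruction in $D$. Let $J,Y\subseteq D$, and let $B_1,B_2,\ldots\subseteq D$ be pairwise disjoint sets of at most $c$ points each.*

- *(a) If $J\cup B_1\cup\dots\cup B_n$ is consistent for all $n$, then $J\cup\bigcup_{i\in S}B_i$ is consistent for some infinite $S$.*
- *(b) If $Y\setminus(B_1\cup\dots\cup B_n)$ is inconsistent for all $n$, then $Y\setminus\bigcup_{i\in S}B_i$ is inconsistent for some infinite $S$.*

*Proof.* By duality it suffices to prove (a), which we do by induction on $c$. We may assume that the $B_i$ are disjoint from $J$. If infinitely many are empty, we are done. Otherwise discard the empty ones and pick $b_i\in B_i$.

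Let $S_0$ be the set of all indices. Given an infinite $S_{n-1}$, let $i_n=\min S_{n-1}$ and $J_n=J\cup B_{i_1}\cup\dots\cup B_{i_n}$. Every finite subset of $\{b_i\mid i\in S_{n-1},\,i>i_n\}$ is consistent with $J_n$. As (Z1) does not occur, some infinite subset $\{b_i\mid i\in S_n\}$ is consistent with $J_n$ too.

The set $J\cup\{b_{i_n}\mid n\ge1\}$ and the sets $B_{i_n}\setminus\{b_{i_n}\}$ now satisfy the hypothesis with $c-1$. The induction hypothesis gives the claim. ∎

### Proof of Theorem 2

Conditions (1) and (2) are MSO sentences, so they are decidable. If some instance has no repair, then some periodic instance has none. If a periodic instance has a repair, then it has a periodic one. Thus (1)⇔(3), and likewise (2)⇔(4). For a basic obstruction, the instance $(J,J\cup Z)$ has neither a repair nor a conflict. By duality, it remains to assume (5) and find a repair of a periodic instance $(J,Y)$.

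For a finite word $w$, let $L_w=\{z\mid wz\in\mathcal C\}$ be its *residual*. There are finitely many residuals. For words of equal length, letterwise inclusion $w\subseteq w'$ implies $L_{w'}\subseteq L_w$. Call a residual *recurrent* if it is the residual of infinitely many prefixes of one consistent word between $J$ and $Y$. Let $L$ be an inclusion-minimal recurrent residual.

Some periodic word witnesses that $L$ is recurrent. Choose two long prefixes of it with residual $L$ whose lengths are congruent modulo its period and that of $Y$. We can then write this word as $wv^\omega$ and $Y$ as $w'v'^\omega$, where $|w|=|w'|$, $|v|=|v'|$ and $L_w=L_{wv}=L$. Let $y$ be maximal such that $v\subseteq y\subseteq v'$ and $yv^\omega\in L$.

*Step 1: $L_{wy}=L$.* One of the residuals $L_{wyv^N}$ recurs along $wyv^\omega$. It is contained in $L_{wv^{N+1}}=L$, so it equals $L$. For this $N$, all words $w(yv^N)^nv^\omega$ are consistent. Lemma 2(a) gives a consistent word $wz_1z_2\cdots$ with $z_i\in\{yv^N,v^{N+1}\}$ and $z_i=yv^N$ infinitely often. The residual after each $z_i$ is $L$, so $L_{wy}$ is recurrent. As $L_{wy}\subseteq L$, equality follows.

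*Step 2: $wy^\omega$ is consistent.* Suppose not. Then for all $n$, the word $wv^ny^\omega$ is inconsistent, while $wy^nv^\omega$ is consistent by Step 1. Choose $M\ge1$ such that $v^M$ and $y^M$ are idempotent in the congruence of $\mathcal C$. The words
$$w\,v^{Ma_1}y^{Mb_1}v^{Ma_2}y^{Mb_2}\cdots\qquad(a_i,b_i\ge1)$$
are either all consistent or all inconsistent. Apply Lemma 2(a) to $wv^\omega$, where $B_i$ turns the $2i$-th copy of $v^M$ into $y^M$. This gives a consistent word of this form. Apply Lemma 2(b) to $wv^My^\omega$, where removing $B_i$ turns the $2i$-th copy of $y^M$ into $v^M$. This gives an inconsistent one, a contradiction.

*Step 3.* Adding to $wy^\omega$ a new point of $Y$ beyond the prefix $w$ gives a superset of some $wv^ny'v^\omega$ with $y\subsetneq y'\subseteq v'$. This is inconsistent by the choice of $y$. So only finitely many points can be added to $wy^\omega$, and adding them greedily yields a repair. ∎

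## C Proofs for Section 5.1

We prove Theorem 3 in C.1–C.3. Ground the program, and rescale so that $J$ and $F$ also have integer endpoints. The dataset $F$ has finitely many points at integer times. By monotonicity, we can add them to $J$ in (A) and remove them from $J$ in (B). We may thus assume that $F$ is a union of facts $P@(m,m+1)$.

For finite $X\subseteq(0,1)$, let $F_X$ consist of the points of $F$ whose time is in $X+\mathbb Z$. Each $F_X$ has finitely many points, and every finite set of points of $F$ lies in some $F_X$. So it suffices to consider $S=F_X$.

### C.1 Normal Form and Regions

Write $\bigcirc$ for $\Diamond^+_{\{1\}}$.

**Lemma 3.** *Without changing which sets of facts over the original atoms are consistent, one can replace $\Pi$ by a bounded dataset over fresh propositions, with integer endpoints, and finitely many conditions of the following forms and their mirror images. Here $A,B,C,H$ are propositions.*

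- *(N1) $H\leftarrow A\wedge B$, or $H\leftarrow\bigcirc A$.*
- *(N2) $H\leftarrow A\,\mathcal U\,C$, accompanied by the (N1) rule $C\leftarrow A\wedge H$.*
- *(N3) "$H$ holds at an integer $m$ if $A$ holds at all integers $\ge m$", or "$A$ holds at no integer".*

*Proof.* Using shift rules, generate a proposition $\mathsf{Int}$ on the integers from $\mathsf{Int}@\{0\}$, and $\mathsf{Frac}$ on the non-integers from $\mathsf{Frac}@(0,1)$. Read $\top$ as their disjunction. We treat the future operators only.

A rule $\boxplus_\varrho H\leftarrow A$ becomes $H\leftarrow\Diamond^-_\varrho A$. The literal $\Diamond^+_\varrho A$ is $\top\,\mathcal U_\varrho\,A$. A rule $\bot\leftarrow A$ says that $\top\,\mathcal U\,A$ holds at no integer.

Every range is a finite union of sets $\{c\}$, $(c,c+1)$ and $(c,\infty)$. Accordingly, a box splits into a conjunction of shifted boxes, and an Until into a disjunction. We have $A\,\mathcal U_{\{0\}}\,C\equiv C$. For $c\ge1$ and $\varrho\in\{(0,1),(0,\infty)\}$,
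$$A\,\mathcal U_{\{c\}}\,C\equiv\boxplus_{(0,c)}A\wedge\bigcirc^cC,\qquad A\,\mathcal U_{c+\varrho}\,C\equiv\boxplus_{(0,c]}A\wedge\bigcirc^c(A\,\mathcal U_\varrho\,C).$$
Let $\mathsf GB$ hold at $t$ if $t$ is an integer and $B$ holds at all integers $\ge t$. The remaining operators satisfy
$$\begin{aligned}
A\,\mathcal U_{(0,1)}\,C&\equiv(A\,\mathcal U\,C)\wedge\Diamond^+_{(0,1)}C,\\
\Diamond^+_{(0,1)}A&\equiv\big(\mathsf{Frac}\,\mathcal U\,(\mathsf{Frac}\wedge A)\big)\vee\big(\mathsf{Frac}\wedge\bigcirc(\mathsf{Frac}\,\mathcal S\,A)\big),\\
\boxplus_{(0,1)}A&\equiv\big(\mathsf{Int}\wedge(A\,\mathcal U\,\mathsf{Int})\big)\vee\big(\mathsf{Frac}\wedge(A\,\mathcal U\,(A\wedge\mathsf{Int}))\wedge\bigcirc(A\,\mathcal S\,\mathsf{Int})\big),\\
\boxplus A&\equiv A\,\mathcal U\,\mathsf G\big(A\wedge(A\,\mathcal U\,\mathsf{Int})\big).
\end{aligned}$$
Name all subformulas by fresh propositions, using two rules for a disjunction. In $A\,\mathcal U\,C_0$, replace $C_0$ by a fresh $C$ with intended meaning $C_0\vee(A\wedge(A\,\mathcal U\,C_0))$. This does not change the Until, and it justifies the accompanying rule.

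A model of $\Pi$ expands to a model of the new conditions by the intended meanings. Conversely, all formulas are positive. So in a model of the new conditions each name contains its intended meaning, and $\Pi$ holds. ∎

We add the new facts to $J$. Fix $X$ with $|X|=k$. *Row* $m$ is the interval $(m,m+1)$. It consists of $k$ *marks* $m+x$ with $x\in X$, numbered $1,\dots,k$, and $k+1$ open *gaps*, numbered $0,\dots,k$. Marks and gaps are *regions*, of type $p$ and $g$ respectively. For a region, $\ell$ is the number of marks of its row at or before it, and $r$ is the number at or after it. A *sort* consists of a proposition, a row and a type. We write it $P_p$ or $P_g$, leaving the row implicit.

Let $\gamma$ be a gap with ends $\gamma^-<\gamma^+$.

- If $\ell(\gamma)=0$, then $\gamma^-$ is an integer. Otherwise it is a mark with coordinates $(\ell(\gamma),r(\gamma)+1)$.
- If $r(\gamma)=0$, then $\gamma^+$ is an integer. Otherwise it is a mark with coordinates $(\ell(\gamma)+1,r(\gamma))$.

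Suppose that an interpretation is constant on each gap and satisfies $C\leftarrow A\wedge H$. Then it satisfies $H\leftarrow A\,\mathcal U\,C$ iff, for all gaps $\gamma$,

- (U1) $A(\gamma)\wedge C(\gamma)\Rightarrow H(\gamma)$;
- (U2) $A(\gamma)\wedge C(\gamma)\Rightarrow H(\gamma^-)$;
- (U3) $A(\gamma)\wedge C(\gamma^+)\Rightarrow H(\gamma)$.

Necessity is clear. For sufficiency, let $C$ hold at $s$ and $A$ on $(t,s)$. Then $A$ holds on all gaps meeting $(t,s)$, and $H$ holds on the last of them by (U1) or (U3). If $H$ holds on one of these gaps, so does $C$, and (U2) gives $H$ at its left end. If that end lies in $(t,s)$, then $C$ holds there, and (U3) gives $H$ on the preceding gap. We reach $t$ after finitely many steps.

Models of the normal form are closed under nonempty intersections and under symmetries that fix the integers. So whenever $J\cup F_X$ (in C.2) or $J\setminus F_X$ (in C.3) is consistent, it has a least model $\mathfrak M_X$. For fixed $|X|$, the truth value of a proposition at a timepoint of a given row depends only on its *position*, that is, the type and number of its region.

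Below we list constraints for $\mathcal U$. Those for $\mathcal S$ are their mirror images.

### C.2 Adding Points

For $n\ge1$ we define a system $\Sigma_n$. It has a Boolean unknown $P[m]$ for the truth of $P$ at each integer $m$. For each sort $P_\sigma$, it has thresholds $\ell_\sigma P,r_\sigma P\in\mathbb N$, with the reading
$$P\text{ holds on a region of type }\sigma\iff\ell\ge\ell_\sigma P\text{ and }r\ge r_\sigma P.\tag{1}$$
A sort is *large* if one of its thresholds is at least $n$. The Booleans must satisfy $J$, (N1) and (N3) at the integers. Each row $m$ has the following constraints.

- If $P@(m,m+1)\subseteq J$, then $\ell_gP=r_gP=0$. If $P@(m,m+1)\subseteq J\cup F$, then $\ell_pP,r_pP\le1$.
- For $H\leftarrow A\wedge B$ and each type $\sigma$, unless $A_\sigma$ or $B_\sigma$ is large, $\theta H\le\max(\theta A,\theta B)$ for $\theta\in\{\ell_\sigma,r_\sigma\}$. Shift rules are treated likewise, with one body sort from the adjacent row.
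- For $H\leftarrow A\,\mathcal U\,C$, put $\lambda=\max(\ell_gA,\ell_gC)$ and $\mu=\max(r_gA,r_gC)$.
  - (a) Unless $A_g$ or $C_g$ is large: $\ell_gH\le\lambda$, $r_gH\le\mu$, $\ell_pH\le\max(1,\lambda)$, $r_pH\le\mu+1$, and $\lambda=0$ implies $H[m]$.
  - (b) Unless $A_g$ or $C_p$ is large: $\ell_gH\le\ell_gA$ and $r_gH\le\max(r_gA,r_pC)$.
  - (c) Unless $A_g$ is large: if $r_gA=0$ and $C[m+1]$, then $\ell_gH\le\ell_gA$ and $r_gH=0$.

**Lemma 4.** *$J\cup F_X$ is consistent for all $X$ iff $\Sigma_n$ is solvable for all $n\ge1$.*

*Proof.* (⇐) Take $n>|X|$ and interpret a solution by (1). Large sorts hold nowhere. The facts, (N1) and (N3) are satisfied. Constraint (a) gives (U1) and (U2). Constraints (b) and (c) give (U3) when $\gamma^+$ is a mark and an integer, respectively.

(⇒) Let $|X|=k=2n$. Let $\mathfrak N$ be the intersection of the $\mathfrak M_{X'}$ over all $X'\supseteq X$ with $|X'|=2k$. It is a model of $J\cup F_X$. The $k$ extra marks can be placed anywhere, so in each row:

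- $P$ holds in $\mathfrak N$ at a timepoint of gap $i$ iff it holds in $\mathfrak M_{X'}$ at all positions from gap $i$ to gap $i+k$;
- $P$ holds in $\mathfrak N$ at mark $i$ iff it holds in $\mathfrak M_{X'}$ at marks $i,\dots,i+k$.

All windows of the first kind contain gap $k$, and all windows of the second kind contain mark $k$. Hence $\mathfrak N$ is constant on gaps, and each sort holds on a set of consecutive regions of its type. Moreover,

(∗) a proposition that holds on two consecutive gaps of a row holds at the mark between them.

For a sort that holds somewhere, take as thresholds the least $\ell$ and the least $r$ at which it holds. Then (1) is true of this sort. For every other sort, set both thresholds to $n$.

Consider a constraint whose body sorts are not large. Their thresholds are below $n$, so they all hold in the middle of the row. The regions where they hold together therefore extend on each side exactly to the maximum of their thresholds. Applying (N1) or (U1)–(U3) at the outermost applicable regions gives all the constraints except $\ell_gH\le\ell_gA$ in (b) and (c).

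In (b), $C$ holds at mark $n+1$. In (c), $C$ holds at $m+1$. In both cases, (∗) shows that $A$ holds without interruption from gap $\ell_gA$ up to that timepoint. So $H$ holds on gap $\ell_gA$. ∎

The next lemma also follows from the theory of cost MSO on infinite words [Kuperberg and Vanden Boom, 2012]. We derive it from Hashiguchi's theorem, using the encoding of periodic words of Calbrix et al. [1993].

**Lemma 5.** *Given an MSO formula $\varphi(\vec W,S)$ over $(\mathbb Z,<,0)$, it is decidable whether $\exists n\,\forall\vec W\,\exists S\,(|S|\le n\wedge\varphi)$.*

*Proof.* Pass to $\omega$-words, and take a Büchi automaton for $\varphi$ with $q$ states. First check that every $\vec W$ has some finite $S$, which is an MSO sentence. Let the *cost* of $\vec W$ be the least size of such an $S$. For each $n$, the words of cost above $n$ form a regular language. So it suffices to bound the cost of the words $uv^\omega$.

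In an accepting run, two of the prefixes $u,uv,\dots,uv^q$ end in the same state. If $S$ extends beyond $uv^q$, cut out the part between these prefixes. This preserves $uv^\omega$ and acceptance, does not increase $|S|$, and lowers the last position of $S$. Hence some optimal $S$ lies within $uv^q$.

A finite automaton reading $u\#v$ can guess a marking of $u$ and $q$ markings of $v$. It checks $\varphi$ from the congruence classes of these marked words and of the unmarked $v$. Charge $1$ for each position that carries a mark. The cheapest accepting run has the cost of $uv^\omega$ up to a constant factor, so Hashiguchi's theorem applies. ∎

**Deciding (A).** Every constraint on thresholds is a positive Boolean combination of Boolean literals and of atoms
$$u\le v+c,\qquad u\le c,\qquad u\ge1,\qquad u\ge n\qquad(c\in\{0,1\}).$$
A *choice* fixes the Booleans and selects atoms that together make all constraints true. This notion does not depend on $n$. All but finitely many rows have the same constraints, so choices are MSO-definable.

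Give each row a source vertex of value $0$, and treat $u\le c$ as an inequality from that source. For each selected $u\le v+c$, draw an edge $v\to u$ of weight $c$. Let $d(u)$ be the distance of $u$ from the sources. Every solution of the selected atoms has $u\le d(u)$, and the assignment $u=\min(n,d(u))$ satisfies all selected upper bounds.

Call a choice *valid* if $d(u)\ge1$ whenever $u\ge1$ is selected. This is an MSO condition. Call $u$ a *target* if $u\ge n$ is selected. Then $\Sigma_n$ is solvable iff some valid choice has $d(u)\ge n$ for all its targets.

By Lemma 4, the answer to (A) is thus positive iff there is an $n$ such that every valid choice has a path of weight below $n$ from a source to a target. Each row has boundedly many edges. So we may equivalently bound the size of a set $S$ of rows such that some source-to-target path has all its edges of weight $1$ starting in $S$. The existence of such a path is MSO-definable, and Lemma 5 decides the question.

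### C.3 Deleting Points

We define a single system $\Sigma$, with the same Booleans and with thresholds in $\mathbb N\cup\{\infty\}$. The reading is now
$$P\text{ holds on a region of type }\sigma\iff\ell<\ell_\sigma P\text{ or }r<r_\sigma P.\tag{2}$$
We require that $\ell_\sigma P=\infty$ iff $r_\sigma P=\infty$, and that $\ell_pP,r_pP\ge1$. The Booleans are constrained as before. Each row $m$ has the following constraints.

- If $P@(m,m+1)\subseteq J$, then $\ell_gP=\infty$. If $P@(m,m+1)\subseteq J\setminus F$, then also $\ell_pP=\infty$.
- For $H\leftarrow A\wedge B$, we require $\theta H\ge\min(\theta A,\theta B)$ for each of the four thresholds $\theta$. Shift rules are treated likewise.
- For $H\leftarrow A\,\mathcal U\,C$, put $\lambda=\min(\ell_gA,\ell_gC)$ and $\mu=\min(r_gA,r_gC)$.
  - (a) $\ell_gH\ge\lambda$, $r_gH\ge\mu$, $\ell_pH\ge\lambda$, $r_pH\ge\mu+1$, and $\lambda\ge1$ implies $H[m]$.
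  - (b) $\max(1,r_gH)\ge\min(r_gA,r_pC)$.
  - (c) If $r_gA\ge1$ and $C[m+1]$, then $r_gH\ge1$.

A solution is *bounded* if its finite values have a common upper bound.

**Lemma 6.** *$J\setminus F_X$ is consistent for some $X$ iff $\Sigma$ has a bounded solution.*

*Proof.* (⇒) Suppose that $J\setminus F_X$ is consistent for some, hence every, $X$ of size $k$. Fix $X'$ of size $2k+4$. Let $\mathfrak N$ be the intersection of the $\mathfrak M_X$ over all $X\subseteq X'$ of size $k$. It is a model of $J\setminus F_{X'}$.

Consider a region of $X'$ with $r\ge k+1$ and $\ell=i$. As $X$ varies, its timepoints take the following positions relative to $X$:

- for a gap, the gaps $0,\dots,\min(i,k)$;
- for a mark, the gaps $0,\dots,\min(i-1,k)$ and the marks $1,\dots,\min(i,k)$.

For each type, this set grows with $i$ and is constant for $i\ge k+1$. The mirror statement holds for regions with $\ell\ge k+1$. Thus a sort either holds throughout its row, or holds on an initial and a final part, each possibly empty. So $\mathfrak N$ is described by (2), with thresholds that are $\infty$ or at most $k+1$.

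We check the inequalities. If all body thresholds are infinite, the head holds in the middle of the row, so its thresholds are infinite. Otherwise, apply (N1) or (U1)–(U3) at the innermost region of the initial or final part on which the body holds. The opposite coordinate is at least $k+1$ there, so the required bound follows. If there is no such region, or the relevant end of the gap is an integer, the inequality is trivial, given that $\ell_pH,r_pH\ge1$. The implications involving Booleans are (U2) and (U3) at the ends of the row.

(⇐) In a bounded solution, replace each $\ell_pP$ by $\min(\ell_pP,\ell_gP+1)$, and each $r_pP$ by $\min(r_pP,r_gP+1)$. The result is still a bounded solution:

- the constraints for (N1) hold for both types, so they pass to these minima;
- in (a), we have $\ell_gH+1\ge\lambda$ and $r_gH+1\ge\mu+1$;
- in (b), only the right-hand side can decrease;
- a fact that forces $\ell_pP=\infty$ also forces $\ell_gP=\infty$.

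Let $b$ bound the finite values, take $|X|=2b+2$, and interpret the solution by (2). Each region has $r>b$ or $\ell>b$, and the marks adjacent to a gap inherit this from the gap. In the first case, truth is determined by the $\ell$-thresholds alone. In the second, it is determined by the $r$-thresholds alone.

The facts, (N1) and (N3) therefore hold, and (a) gives (U1) and (U2). If $\ell(\gamma)>b$, then (b) and (c) give (U3). If $r(\gamma)>b$, then $C(\gamma^+)$ implies $\ell(\gamma)+1<\ell_pC\le\ell_gC+1$. So $C(\gamma)$ holds, and (U3) follows from (U1). ∎

**Deciding (B).** A *choice* now fixes the Booleans and the set of infinite thresholds. It also selects atoms $u\ge v+c$, $u\ge1$ and $u\le c$, with $c\in\{0,1\}$, so that all constraints become true. Treat $u\ge1$ as an inequality from the source of its row. On the sources and the finite thresholds, draw an edge $v\to u$ of weight $c$ for each selected $u\ge v+c$. Call the choice *valid* if

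- no selected $u\ge v+c$ has $u$ finite and $v$ infinite, and
- for each selected $u\le c$, the threshold $u$ is finite and no path into $u$ has weight above $c$.

Validity is MSO-definable. A bounded solution gives a valid choice with bounded path weights. Conversely, such a choice gives a bounded solution: assign to each finite threshold the largest weight of a path into it.

Consider the condition

(†) no forward-infinite or backward-infinite path, possibly repeating vertices, has infinite weight.

This condition is MSO-definable. Indeed, a forward path of infinite weight exists iff there is a nonempty set of edges of weight $1$ such that from the end of each, one can reach the start of one of them. The backward case is symmetric.

Bounded path weights imply (†). We show the converse for periodic choices. By (†), all cycles have weight $0$, so it suffices to consider simple paths. Edges join equal or adjacent rows, and a simple path visits any fixed finite set of rows boundedly often. A sufficiently heavy simple path therefore has a heavy segment inside one of the two periodic tails. This segment contains two distinct edges of weight $1$ that are translates by a multiple of the period. Take the part from the start of the first edge to the start of the second. Together with its translates further into the tail, it forms a forward or backward path of infinite weight, contradicting (†).

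If some valid choice satisfies (†), then a periodic one does. Hence $\Sigma$ has a bounded solution iff some valid choice satisfies (†). This is an MSO sentence, so (B) is decidable by Lemma 6. This completes the proof of Theorem 3. ∎

### C.4 Consequences

*Proof of Theorem 4.* Run the procedure from the proof of Theorem 1. For an open piece, Theorem 3 decides which of the cases (i)–(iii) applies. In case (iii), return the obstruction. In cases (i) and (ii), find the required number of points by trying $k=0,1,2,\ldots$. By invariance, each $k$ needs only one consistency check. ∎

*Proof of Corollary 1.* By Theorem 1, the answer is negative iff there is an obstruction $(J,\alpha,I)$ over $\Gamma$ with $J$ bounded. Such triples can be enumerated and, by Theorem 3, recognized.

For hardness we use containment of Boolean Datalog queries. It is co-r.e.-hard by the reduction from inclusion of context-free languages [Shmueli, 1993]. Take two queries with goals $G_1,G_2$, common extensional predicates $\Gamma_0$, and disjoint intensional predicates. Let $P$ be fresh and $\Gamma=\Gamma_0\cup\{P\}$. Let $\Pi$ consist of the rules of both queries together with
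$$\bot\leftarrow G_2,\qquad\bot\leftarrow G_1\wedge(P\,\mathcal U\,\top).$$

Suppose that the first query is contained in the second. Then a dataset over $\Gamma$ is inconsistent iff its facts at one timepoint derive $G_2$. So if $J$ is consistent and $J\cup\alpha@I$ is not, a single point of $\alpha@I$ already causes inconsistency. There is no obstruction.

Otherwise, place a counterexample to containment at time $0$ to obtain $J$. Then $(J,P,(0,1))$ is an obstruction. ∎

## D Proofs for Section 5.2

### Proof of Proposition 1

(1) Adding or deleting one point turns a dataset into a dataset. So a dataset is maximal consistent, or minimal inconsistent, among the sub-datasets of $D$ iff it is so among all subsets of $D$. The claim follows from closure under unions and intersections, respectively.

(2) Call $B$ *harmless* if $A\cup B$ is consistent for every consistent dataset $A\subseteq D$. We show that both sides are equivalent to harmlessness.

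If $B$ is harmless, it can be joined to all members of a limit repair, so it belongs to that limit repair by maximality. Also, $K\setminus B$ is inconsistent for every inconsistent dataset $K\subseteq D$. By maximality, a limit conflict that contains $K$ contains $K\setminus B$.

Otherwise, let $A$ be consistent and $A\cup B$ inconsistent. By Zorn's lemma, some limit repair contains $A$, and it cannot contain $B$. Likewise, some limit conflict contains $A\cup B$. If it had a member $K$ disjoint from $B$, it would have the consistent member $K\cap(A\cup B)\subseteq A$. ∎

### Proof of Theorem 5

**Lemma 7.** *Given a program, a bounded dataset $K$ and an extended dataset $E$, it is decidable whether $K\cup B$ is consistent for all $B\in\langle E\rangle$. It is also decidable whether $K\setminus B$ is inconsistent for all $B\in\langle E\rangle$.*

*Proof.* Let $T$ consist of the integers and all integer translates of endpoints in $K$ and $E$. Fix a positive rational $\varepsilon$ below one third of the least distance between two elements of $T$. For rational $0<\eta\le\varepsilon$, obtain a dataset $E_\eta$ from $E$ by dropping the $\mathrm{fin}$ expressions and replacing $a^+$ and $b^-$ by the closed endpoints $a+\eta$ and $b-\eta$. Let $F$ be the union of the facts $\alpha@(a,b)$ with $\alpha@\mathrm{fin}(a,b)\in E$.

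The members of $\langle E\rangle$ are the sub-datasets of the sets $E_\eta\cup S$, where $S$ is a finite set of points of $F$. Some symmetry fixes $T$ pointwise and sends $t\pm\eta$ to $t\pm\varepsilon$ for all $t\in T$. It fixes $K$ and $F$, and sends $E_\eta$ to $E_\varepsilon$. So it suffices to consider $\eta=\varepsilon$. The two questions are then the complements of (A) for $K\cup E_\varepsilon$ and of (B) for $K\setminus E_\varepsilon$. ∎

For part 1 of the theorem, use repair mode with $Y=D$. For part 2, use conflict mode with $J=\emptyset$. Call $E$ *good* if all members of $\langle E\rangle$ are good. By Lemma 7, this is decidable.

Start with $E=\emptyset$, and go through the pairs $(\alpha,m)$ and their pieces as in the proof of Theorem 1, with the endpoints of $E$ in place of those of $B$. Add a punctual piece if $E$ stays good. For an open piece $I=(a,b)$, add the first expression in the list
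$$\alpha@(a,b),\quad\alpha@(a,b^-),\quad\alpha@(a^+,b),\quad\alpha@(a^+,b^-),\quad\alpha@\mathrm{fin}(a,b)$$
that keeps $E$ good. If there is none, add as many points of $\alpha@I$ as possible.

To analyze this step, let $\mathcal G$ consist of the finite unions of intervals $A\subseteq I$ such that $B\cup\alpha@A$ is good for all $B$ in the old $\langle E\rangle$. The set $I+\mathbb Z$ contains no endpoint of $J$, $Y$ or $E$. The symmetries induced by automorphisms of $I$ therefore fix $J$ and $Y$, and map $\langle E\rangle$ onto itself. Hence $\mathcal G$ is invariant. In particular, if all five expressions fail, the members of $\mathcal G$ have bounded size, and the largest size is found by trying $k=0,1,\ldots$.

Call a dataset *blocked* if its union with some member of $\langle E\rangle$ is not good. We claim that after the step, every dataset $\alpha@A\notin\langle E\rangle$ with $A\subseteq I$ is blocked.

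- If $\alpha@(a,b)$ was added, there is no such dataset.
- If $\alpha@(a,b^-)$ was added, then $A$ contains some $(t,b)$ with $t\in I$. Together with $(a,t]$, it gives $I\notin\mathcal G$. The case of $\alpha@(a^+,b)$ is symmetric.
- If $\alpha@(a^+,b^-)$ was added, then $A$ contains some $(a,t]$ or $[t,b)$ with $t\in I$. The two preceding expressions failed, so by invariance neither interval is in $\mathcal G$.
- If $\alpha@\mathrm{fin}(a,b)$ was added, then $A$ contains some $[s,t]$ with $s<t$. The preceding expression failed, so by invariance this interval is not in $\mathcal G$.
- If $k$ points were added, then $A$ contains a further point, and no set of $k+1$ points is in $\mathcal G$.

The same claim is clear for punctual pieces, and blocked datasets remain blocked as $E$ grows. Every sub-dataset of $Y\setminus J$ is the union of its finitely many intersections with the pieces. So at the end, it belongs to $\langle E\rangle$ or is blocked.

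In repair mode, $\langle J\cup E\rangle$ consists of consistent datasets and has the required closure properties. If a dataset $K\subseteq D$ is not in it, then $K\setminus J$ is blocked, so $K$ is inconsistent with a member. The family is therefore maximal.

In conflict mode, the stated family consists of inconsistent datasets and has the required closure properties. If a dataset $K\subseteq D$ is not in it, then $Y\setminus K$ is blocked. This means that $K\cap(Y\setminus B)$ is consistent for some $B\in\langle E\rangle$. Again the family is maximal.

Finally, consider a fact $\beta@\iota$. Pick $t\in\iota$ and ranges $\varrho,\varrho'$ with $\iota=(t-\varrho)\cup(t+\varrho')$. Extend the program by $\bot\leftarrow Q\wedge\boxminus_\varrho\beta\wedge\boxplus_{\varrho'}\beta$, where $Q$ is fresh. A dataset that is consistent with $\Pi$ entails $\beta@\iota$ iff adding $Q@\{t\}$ makes it inconsistent with the extended program. After rescaling, Lemma 7 decides whether some member of $\langle J\cup E\rangle$ does so. ∎
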